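# Ballast: Scaling Laws for the Optimal QoE Loss of Resource- and Rate-Adaptive Edge Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—When an edge cluster selects the base bitrate and CPU allocation for super-resolving a video chunk, it decides both how many cores are held and for how long. We study the smallest long-run QoE loss that an online scheduler with capacity $C$ can achieve against the fluid linear program. We assume Poisson sessions, light-tailed processing times, no waiting, and a nondegenerate program in which every resource binds. For any number of resource types and any non-singular processing-time laws, we characterize this loss by one deterministic approximation problem, up to logarithmic factors in its argument and value. Every exponent in $[0,1/2]$ occurs, even with only three configurations. Our scheduler, *Ballast*, attains the upper bound while paying for quality switches, and a learning version attains the same exponents without knowing any distribution. For one resource and single-chunk requests, when the two marginal configurations use equally many cores and have a regular, zero-free transfer function of order $m>1$, we obtain the exact asymptotics: an explicit constant times $C^{(m-1)/(2m-1)}(\log C)^{m/(2m-1)}$.**

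## I. Introduction

Super-resolution (SR) allows an edge cluster to replace bandwidth with computation. In the Rosevin system of Zhang et al. [1], each requested chunk receives a *rate-resource configuration*, consisting of a base bitrate and a number of CPU cores. The goal is long-term quality of experience (QoE), including a penalty for quality changes, under a hard limit on the cores in use.

The regret bound in [1] compares the scheduler with a fraction of the offline optimum. That fraction is inherited from online knapsack algorithms. This leaves a basic question open: how much QoE must a scheduler lose to random demand and finite capacity, and how does the answer depend on its configurations?

Admission control suggests a simple answer. Static rules lose $O(\sqrt C)$ per unit time against the fluid linear program (LP) [2], and feedback reduces this to $O(\log C)$ in overloaded Markovian networks [3]. We show that elastic configurations produce the whole range of rates between these two. There are three **key challenges**.

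- *A decision may take effect slowly.* Changing the bitrate at a fixed core count frees nothing until a chunk finishes. Over a short time $u$, such changes may move the occupancy by only $Cu^m$, while noise moves it by $\sqrt{Cu}$.
- *The state is large.* With general processing times, it includes the age of every running chunk. A lower bound must cover schedulers that use all of this information.
- *Feedback conflicts with smoothness and uncertainty.* Reconfiguring an active session costs QoE, and the processing-time laws may be unknown.

We work in the Poisson model of Section III, with light-tailed processing times and a nondegenerate LP whose resources all bind. We make the following **technical contributions**.

First, we reduce the optimal loss $\Delta(C)$ to a deterministic function $\eta$, which measures how well a causal filter of bounded energy can invert the occupancy response of the configurations. Theorems 1 and 3 give
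$$\frac{c\sqrt C\,\eta(AC)}{\log C}-1\ \le\ \Delta(C)\ \le\ A\sqrt{C\log C}\;\eta\!\Big(\frac{cC}{\log C}\Big)+A\log C .$$
The lower bound requires non-singular processing times. For phase-type laws, the exponent of $C$ is one of $0,\frac13,\frac25,\frac37,\dots$, or $\frac12$. Gamma laws fill the intervals between these values (Theorem 4).

Second, we find the leading constant in the intermediate regime (Theorem 5). This result concerns one resource, single-chunk requests, and two marginal configurations with equal core counts and a regular, zero-free transfer function. With exponential processing times, the optimal loss is an explicit constant times $C^{1/3}(\log C)^{2/3}$.

Third, we remove the need to know the distributions. Learning costs one more logarithm in the argument of $\eta$ and an additive term independent of the horizon (Theorem 2).

## II. Related Work

**Reusable resources.** Levi and Radovanović [2] analyze static LP-based admission. Xie, Gurvich and Küçükyavuz [3] obtain logarithmic loss in overloaded networks, and Bray [4] shows in a two-class model that this loss is due to uncertainty about the future. Balseiro, Ma and Zhang [5] allow general usage durations and obtain rates from $O(\log^2C)$ to $\Theta(\sqrt C)$ for stock-dependent prices. In these models, the decision does not change the duration law of an accepted request.

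**Intermediate exponents.** Fractional exponents arise from the shape of a reward curve in [5], [6], and from the shape of a value distribution in [7]. Our LP is finite and nondegenerate, so its value is locally linear in the capacity. Our exponents come from the processing-time laws.

**Elastic jobs and weakly coupled systems.** Ghanbarian et al. [8] study moldable jobs in loss systems, and Bodas et al. [9] learn speed-up parameters of malleable jobs. The closest structural result is by Hong et al. [10]. For discrete-time restless bandits under regularity conditions, they show that local stability separates exponentially small gaps from square-root gaps. Our exponent-$\frac12$ case is analogous to their unstable case. Our main contributions are the general law and the intermediate regime.

**Borrowed techniques.** That transfer-function zeros limit regulation accuracy is classical in linear-quadratic control [11]. Our feedback uses the internal model structure of [12]. The general lower bound adapts the level-1 inequality of Boolean analysis [13]. The brake in Section VI is related to the two-price rules of [5], [6].

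## III. Problem Model

**Sessions.** The cluster has $d$ resource types, each of capacity $C$, and is empty at time 0. User group $i\in[N]$ starts sessions according to an independent Poisson process of rate $C\lambda_i$. A session requests its first chunk immediately. After each request, it independently makes another one $D>0$ time units later with probability $\rho_i<1$. Put $\Lambda_i=\lambda_i/(1-\rho_i)$.

**Configurations.** Each chunk of group $i$ immediately receives a configuration $a$ from a finite menu. It holds resources $s_{ia}\in\mathbb R_+^d$, without preemption, for a random time $L_{ia}>0$. This time has mean $\ell_{ia}$ and a finite exponential moment. The chunk has a fixed quality $q_{ia}$. Its reward, such as weighted quality minus latency, has mean $\mu_{ia}$ and finite variance.

Durations and rewards are drawn independently for different chunks, independently of the requests, and are revealed on completion. Every menu contains a *fallback* with $s_{i0}=0$, such as delivery without SR. The occupancy $X(t)$ must satisfy $X(t)\le C\mathbf 1$ at all times. An online scheduler may use its entire observed history, including the group and session of each request.

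**Objective.** As in [1], QoE is the total reward minus $\gamma|q_{ia}-q_{ia'}|$ for every two consecutive chunks of a session served with $a$ and $a'$, where $\gamma\ge0$. The fluid LP is
$$V^*=\max\Big\{\sum_{i,a}\Lambda_i\mu_{ia}x_{ia}:\ \sum_{i,a}\Lambda_i\ell_{ia}s_{ia}x_{ia}\le\mathbf 1,\ \sum_ax_{ia}=1,\ x\ge0\Big\}.$$
Define
$$\mathrm{Gap}_T=CV^*T-\mathbb E[\text{QoE of chunks requested in }[0,T]],\qquad \Delta(C)=\inf_{\text{online}}\ \limsup_{T\to\infty}\frac{\mathrm{Gap}_T}{T}.$$

The following nondegeneracy condition holds throughout.

**Assumption 1.** There are an optimal solution $x$ and optimal resource prices $p\in(0,\infty)^d$ with these properties.

1. The support $S_i=\{a:x_{ia}>0\}$ is exactly the set of maximizers of $w_{ia}=\mu_{ia}-\ell_{ia}\,p\cdot s_{ia}$.
2. Fix $b_i\in S_i$. There are exactly $d$ *free pairs* $(i,a)$ with $a\in S_i\setminus\{b_i\}$, and their vectors $\ell_{ia}s_{ia}-\ell_{ib_i}s_{ib_i}$ are linearly independent.

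**Notation.** The capacity $C$ is a sufficiently large integer. Positive constants $A,c$ depend on the instance, but not on $C$ or $T$, and may change between lines. Functions of time vanish on $(-\infty,0)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm, and $s_{\max}=\max|s_{ia}|$. Finally, $\mathsf e(t)=e^{-t}1_{t\ge0}$, $\chi_\tau=\tau^{-1}1_{[0,\tau)}$, and $\mathbb H=\{\operatorname{Re}z\ge0\}$.

## IV. Design Logic and Algorithm Framework

### A. Problem Transformation

Let $w_i=\max_aw_{ia}$, and let $N^{\rm off}$ be the counting measure of requests served outside their support $S_i$.

**Lemma 1.** *For every scheduler, even one that ignores capacity,*
$$\mathrm{Gap}_T=\int_0^Tp\cdot\mathbb E[C\mathbf 1-X(t)]\,dt+\mathbb E\sum_{\text{chunks}}(w_i-w_{ia})+\mathbb E[\text{switching penalties}]+O(C),$$
*uniformly in $T$. In particular, a feasible scheduler satisfies*
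$$\int_0^Tp\cdot\mathbb E[C\mathbf 1-X(t)]\,dt+c\,\mathbb EN^{\rm off}([0,T])\le\mathrm{Gap}_T+AC.\tag{1}$$

*Proof.* Duality gives $V^*=\sum_i\Lambda_iw_i+p\cdot\mathbf 1$. Group $i$ requests $C\Lambda_iT-O(C)$ chunks in expectation. The expected sum of $\ell_{ia}s_{ia}$ over all chunks equals $\int_0^T\mathbb EX$ plus the resource-time used after $T$. The latter is $O(C)$ because durations have finite second moments. Now sum $\mu_{ia}=w_i-(w_i-w_{ia})+\ell_{ia}p\cdot s_{ia}$ over the chunks. □

The proof also applies to schedulers that know all requests in advance. Our upper bounds therefore hold against that offline benchmark as well, up to an additive $O(C)$.

By Lemma 1, a good scheduler keeps the cluster full using only the supports $S_i$. Its control comes from the free pairs. Let
$$h_{ia}(t)=s_{ia}\Pr(L_{ia}>t),\qquad t\ge0.$$
Let $g(t)$ be the $d\times d$ matrix with columns $h_{ia}-h_{ib_i}$, one for each free pair. Its Laplace transform $G(z)$ is the *transfer function*. It is analytic in a neighborhood of $\mathbb H$, and $G(0)$ is invertible. Define
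$$\boxed{\ \eta(n)=\min\big\{\|\mathsf eI-g*k\|:\ k\in L^2([0,\infty);\mathbb R^{d\times d}),\ \|k\|^2\le n\big\}.\ }\tag{2}$$
The minimum exists by weak compactness, and $\eta^2\le d/2$. Once the supports are fixed, $\eta$ depends only on their sizes and duration laws.

### B. The Online Algorithm Ballast

**Keeping quality smooth.** Each session receives one *label* in $S_i$ when it starts. A virtual cluster of unlimited capacity serves every chunk according to its label. The real cluster does the same when the chunk fits. Otherwise the chunk is *blocked* and receives the fallback.

Let $\tilde X$ be the virtual occupancy. The mean occupancy profile of a session is $f_{ia}=\sum_{j\ge0}\rho_i^jh_{ia}(\cdot-jD)$. Let $f$ have columns $f_{ia}-f_{ib_i}$, and put
$$\bar X(t)=C\sum_{i,a}\lambda_ix_{ia}\int_0^tf_{ia}.$$
Each $f_{ia}$ has bounded variation and decays exponentially. Thus $\bar X$ increases to $C\mathbf 1$, and $\int_0^\infty|C\mathbf 1-\bar X|\le AC$.

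**Managing capacity.** A control $v(t)\in\mathbb R^d$ adjusts the rates of the free labels. Put $c_0=d^{-1}\min_{i,a\in S_i}\lambda_ix_{ia}$. The probabilities below are valid whenever $|v|\le c_0C$.

> **Algorithm 1: Ballast**
>
> **Input:** an absolutely continuous filter $k$ with $k(0)=0$.
>
> 1. Maintain the disturbance $Y=\tilde X-\bar X-f*v$.
> 2. Set $v^\circ=-(k+k')*Y$, and let $v$ be its projection onto the ball of radius $c_0C$.
> 3. Give a new group-$i$ session the free label $a$ with probability $x_{ia}+v_{ia}(t)/(C\lambda_i)$. Use $b_i$ with the remaining probability.
> 4. Serve each chunk by its label if it fits. Otherwise use the fallback, and draw its virtual duration independently from the label's law.

Lines 1 and 2 form a Volterra equation with a Lipschitz nonlinearity. It has a unique continuous solution, which depends only on the past.

**The disturbance.** Mark each session with its length, its labelling randomness, and its durations under every label. For the analysis, reveal all marks when the session starts. The rate $\pi_{ia}(t)$ of new sessions labelled $a$ is predictable in this filtration. Such a session has occupancy profile $\mathsf e*\nu_{ia}$, where
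$$\nu_{ia}=s_{ia}\sum_{\text{chunks }j}\big(\delta_{jD}-\delta_{jD+L_j}+1_{[jD,jD+L_j)}\,dt\big).$$
For a bounded, square-integrable matrix function $\varphi$, define
$$I_\varphi(t)=\sum_{\text{sessions }n}(\varphi*\nu_n)(t-t_n)-\int_0^t\sum_{i,a}\pi_{ia}(u)\,\mathbb E(\varphi*\nu_{ia})(t-u)\,du,$$
where $t_n$ is the start time of session $n$. This variable has mean zero. Convolving or delaying $I_\varphi$ convolves or delays $\varphi$. Since $Y=I_{\mathsf eI}$ and $(k+k')*\mathsf e=k$, we obtain
$$v^\circ=-I_k,\qquad \tilde X-\bar X=I_r+f*(v-v^\circ),\qquad r=\mathsf eI-f*k.\tag{3}$$

**Lemma 2.** *Under any predictable labelling rule,*
$$\Pr(|I_\varphi(t)|>y)\le2d\exp\Big(-c\min\Big\{\frac{y^2}{C\|\varphi\|^2},\frac y{\|\varphi\|_\infty}\Big\}\Big).$$

*Proof.* It suffices to treat one row of $\varphi$. Write $J=(\varphi*\nu_{ia})(t-u)$. The exponential supermartingale of a marked point process gives
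$$\mathbb E\exp\Big(\theta I_\varphi(t)-\int_0^t\sum_{i,a}\pi_{ia}(u)\,\mathbb E[e^{\theta J}-1-\theta J]\,du\Big)\le1.\tag{4}$$
The total variation $|\nu_{ia}|$ is bounded by a geometric sum of light-tailed variables, so it has an exponential moment. Also, $\|\varphi*\nu\|\le\|\varphi\||\nu|$ and $|J|\le\|\varphi\|_\infty|\nu|$. Since $\pi_{ia}\le C\lambda_i$, the integral in (4) is at most $A\theta^2C\|\varphi\|^2$ when $|\theta|\|\varphi\|_\infty\le c$. Apply Chernoff's bound. □

Let $E_n$ be the largest value of $(\tilde X_j(t)-C)^+$ over resources $j$ and *fine-grid* times $t\in C^{-1}\mathbb Z\cap[n,n+1]$.

**Lemma 3.** *Under any labelling rule that uses only the observed past, the expected number of chunks blocked in $[n,n+1]$ is at most $A(\mathbb EE_n+\log C)$.*

*Proof.* The number of requests between consecutive grid times is Poisson with bounded mean. The maximum of these $C$ numbers has expectation $O(\log C)$. Hence the largest excess $E'$ over the whole interval satisfies $\mathbb EE'\le\mathbb EE_n+A\log C$.

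Split the interval into a constant number of windows, short enough that every $L_{ia}$ exceeds the window length with probability at least $1/2$. Fix a window and a resource $j$. Let $K(t)$ be the amount of $j$ held virtually by chunks blocked in this window for lack of $j$.

At each such blocking, $X_j>C-s_{\max}$. Therefore $K\le\tilde X_j-X_j\le E'+s_{\max}$. As $K$ increases at no other time, this bound holds at the end of the window.

Whether a chunk is blocked is independent of its own virtual duration. So the expectation of $K$ at the end of the window is at least $c$ times the expected number of these blockings. Sum over windows and resources. □

The next lemma allows a small control error, which we need for learning.

**Lemma 4.** *There is $c_1>0$ with the following property. Suppose*
$$\frac{\log C}{C}\le\tau\le d,\qquad \|k_0\|^2\le\frac{c_1C}{\log C},\qquad \|\mathsf eI-f*k_0\|^2\le4\tau.$$
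*Run Ballast with $k=\chi_\tau*k_0$, using any valid online control $v$ such that $|v-v^\circ|\le1$ whenever $|v^\circ|\le c_0C/2$. Then $\mathrm{Gap}_T\le A(\sqrt{C\tau\log C}\,T+C)$.*

*Proof.* We have $\|k\|\le\|k_0\|$ and $\|k\|_\infty\le\|k_0\|/\sqrt\tau\le\sqrt{c_1}\,C/\log C$. For small $c_1$, Lemma 2 gives $\Pr(|v^\circ(t)|>c_0C/2)\le C^{-10}$ and $\mathbb E|v^\circ(t)|^2\le AC^2$. Valid controls are $O(C)$, so $\mathbb E|v(t)-v^\circ(t)|\le2$. By the exponential decay of $f$, the supremum of $|f*(v-v^\circ)|$ over a unit interval has bounded expectation.

Next, write
$$r=(\mathsf e-\chi_\tau*\mathsf e)I+\chi_\tau*(\mathsf eI-f*k_0).$$
Since $\|\mathsf e-\mathsf e(\cdot-u)\|^2\le u$, we get $\|r\|^2\le A\tau$ and $\|r\|_\infty\le A$. Equation (3), Lemma 2 and a union bound give $\mathbb EE_n\le A\sqrt{C\tau\log C}$.

The virtual cluster uses only the supports and never switches quality. By Lemma 1 and (3), its gap is at most $A(T+C)$. Each blocking changes one mean reward and at most two switching penalties. Lemma 3 completes the proof. □

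**Theorem 1.** *With a suitable filter, Ballast achieves*
$$\limsup_{T\to\infty}\frac{\mathrm{Gap}_T}T\le A\sqrt{C\log C}\;\eta(cC/\log C)+A\log C.$$

*Proof.* Let $k_*$ attain (2) for $n=c_1C/(4\log C)$. Let $P$ be the diagonal matrix with entry $\rho_i$ for the free pair $(i,a)$. Put $k_0=k_*-Pk_*(\cdot-D)$. Then $f*k_0=g*k_*$ and $\|k_0\|\le2\|k_*\|$. Apply Lemma 4 with $\tau=\eta(n)^2+\log C/C$. □

### C. Learning the Unknown Functions

**Theorem 2.** *A scheduler that knows only $C$, $D$, the menus and the sizes $s_{ia}$ can achieve, simultaneously for all $T$,*
$$\mathrm{Gap}_T\le A\big(\sqrt{C\log C}\;\eta(C/\log^2C)+\log C\big)T+AC^{12}.$$

*Proof.* **Exploration.** For $C^{11}$ time units, test one chunk at a time and give all others the fallback. Collect two independent batches of $C^{10}$ samples per configuration, and observe $C^{10}$ sessions per group. This takes $O(C^{10})$ expected time, so it finishes in time with probability $1-O(1/C)$.

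Use the sessions and the first batch to estimate $\lambda_i$, $\rho_i$, $\mu_{ia}$ and the survival functions, measuring the last in $L^1$. Each expected error is $O(C^{-5})$. For survival functions, this follows from $\int\sqrt{\Pr(L>t)}\,dt<\infty$. Thus all errors are $O(C^{-4})$ with probability $1-O(1/C)$.

Capacity is always enforced, so the failure events contribute $O(1)$ expected loss per unit time. Outside them, Assumption 1 implies that the estimated LP has the same optimal basis, with a solution within $O(C^{-4})$ of $x$.

**The filter.** Construct $k_0$, $\tau$ and $k$ as in Theorem 1, using the estimates and $n=C/\log^2C$. Replacing an estimated kernel by the true one changes the residual norm of any admissible filter by $O(C^{-7/2})$. So the conditions on $k_0$ and $\tau$ in Lemma 4 hold, and $\tau\le A(\eta(n)^2+\log C/C)$.

**Episodes.** Run the estimated algorithm afresh in episodes of length $C^2$, separated by pauses of length $C$. Use the fallback during pauses and for sessions that began before the current episode. Skip an episode if resources are still held at its start, which has exponentially small probability.

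In each episode, read the virtual durations of blocked chunks from the beginning of the second batch. They then have the correct joint law within that episode. Dependence between episodes does not affect expected QoE. An episode has $O(C^3)$ requests in $L^2$, so using the fallback after the batch is exhausted costs $O(1)$ in expectation.

The estimated disturbance differs from $Y$ by $O(C^{-3})$ uniformly. Since $\|k+k'\|=O(C^{3/2})$, Cauchy–Schwarz bounds the error in $v^\circ$ during an episode by $O(C^{-1/2})$. The realized and intended controls differ by a further $O(C^{-3})$. Hence Lemma 4 applies to each episode. Pauses and restarts cost $O(1)$ per unit time, and exploration costs $O(C^{12})$. □

## V. Performance Limits

### A. A Lower Bound for All Online Schedulers

Call an instance *non-singular* if the law of $L_{ia}$ has a nonzero absolutely continuous part whenever $a\in S_i$ and $s_{ia}\ne0$. We show that the average response of any scheduler to one extra session gives a good filter in (2).

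**Theorem 3.** *Every non-singular instance satisfies $\Delta(C)\ge c\sqrt C\,\eta(AC)/\log C-1$.*

*Proof.* Fix a scheduler with $\limsup\mathrm{Gap}_T/T=\delta$, and put $\epsilon=(\delta+1)\log C/\sqrt C$. Call a function $y:[0,\infty)\to\mathbb R^d$ *reachable* if some $k\in L^2([0,\infty);\mathbb R^d)$ satisfies
$$\|k\|^2\le AC,\qquad \|y-g*k\|\le A\epsilon.$$
We prove that each column of $\mathsf eI$ is reachable. The constant $A$ increases only finitely many times.

**Step 1: The response identity.** Let the vector measure $U$ count the requests served by each free pair. Let $R(t)$ be the sum of $(h_{ia}-h_{ib_i})(t-t')$ over off-support chunks, where $t'$ is the request time. Put $V=X-R-C\mathbf 1$. By (1), for all large integers $T$,
$$\int_0^{2T}\mathbb E|V(t)|\,dt\le A(\delta+1)T.\tag{5}$$
Exponential decay of the kernels also gives $\mathbb E|V(t)|^2\le AC^2$.

Fix a group $i$, and write $\chi=\chi_{1/C}$. For $0\le j<CT$, let $N_j$ count its sessions starting in $[j/C,(j+1)/C)$. The variables $Z_j=(N_j-\lambda_i)/\sqrt{\lambda_i}$ are independent and orthonormal.

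A chunk's potential durations are independent of all requests and of its own configuration choice. In $\mathbb E[Z_jX(t)]$, we may therefore replace its occupancy by $h_{ia}(t-t')$. This gives
$$\mathbb E[Z_jV(t)]=\sqrt{\lambda_i}\,(\chi*f_{ib_i})(t-j/C)+(g*u_j)(t),\qquad u_j=\mathbb E[Z_jU].$$
Because the scheduler is online, $u_j$ vanishes before time $j/C$. Define
$$y(t)=\frac1{CT}\sum_j\mathbb E[Z_jV(t+j/C)],\qquad k(t)=\frac1{CT}\sum_j(\chi*u_j)(t+j/C).$$
Both vanish for $t<0$, and
$$\chi*y=\sqrt{\lambda_i}\,\chi*\chi*f_{ib_i}+g*k.\tag{6}$$

**Step 2: The filter has bounded energy.** The quantity $|(\chi*U)(t)|$ is at most $C$ times the number of requests in an interval of length $1/C$. Its second moment is at most $AC^2$. Jensen's and Bessel's inequalities give
$$\int_0^T|k|^2\le\frac1{CT}\int_0^{2T}\sum_j\big|\mathbb E[Z_j(\chi*U)(t)]\big|^2dt\le AC.$$

**Step 3: The residual is small.** Let $\psi$ be supported on $[0,T]$ with $\|\psi\|=1$. Put
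$$\tilde\psi(t)=1_{t\ge0}\,C\int_t^{t+1/C}\psi,\qquad W(t)=\sum_jZ_j\tilde\psi(t-j/C).$$
Then $\sum_j|\tilde\psi(t-j/C)|^2\le C$. The Poisson moment generating function yields $\Pr(|W(t)|>u\sqrt C)\le Ae^{-cu}$.

Split at $|W|=A\sqrt C\log C$ and use Cauchy–Schwarz on the tail. This gives
$$\mathbb E|V(t)\cdot W(t)|\le A\sqrt C\,\big(\log C\cdot\mathbb E|V(t)|+1\big).$$
By (5),
$$\langle\psi,\chi*y\rangle=\frac1{CT}\int_0^{2T}\mathbb E[V(t)\cdot W(t)]\,dt\le A\epsilon.$$
Thus the right side of (6) has norm at most $A\epsilon$ on $[0,T]$. Let $T\to\infty$ and take a weak subsequential limit of $k1_{[0,T]}$. Convolution with $g$ is bounded and causal, so both bounds hold on $[0,\infty)$.

**Step 4: Reaching $\mathsf eI$.** An integrable function $F$ of bounded variation satisfies $\|F-F(\cdot-u)\|^2=O(u)$. Removing $\chi*\chi$ therefore costs $O(C^{-1/2})$, and $f_{ib_i}$ is reachable. So is $h_{ib_i}=f_{ib_i}-\rho_if_{ib_i}(\cdot-D)$.

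The columns of $g$ are reachable using the filter $\chi$. Hence every $h_{ia}$ with $a\in S_i$ is reachable.

The transform of $h_{ia}$ is $s_{ia}(1-\phi(z))/z$, where $\phi(z)=\mathbb Ee^{-zL_{ia}}$. Suppose $s_{ia}\ne0$. By non-singularity, the only zero of $1-\phi$ in $\mathbb H$ is a simple zero at 0. By the Riemann–Lebesgue lemma, $\limsup|\phi(z)|<1$ as $|z|\to\infty$ in $\mathbb H$. Thus
$$\frac z{(1+z)(1-\phi(z))}$$
is bounded and analytic on $\mathbb H$. By the Paley–Wiener theorem, it defines a bounded operator on $L^2[0,\infty)$ that commutes with convolution. This operator maps $h_{ia}$ to $s_{ia}\mathsf e$, which is therefore reachable.

These vectors $s_{ia}$ span $\mathbb R^d$ by Assumption 1. We conclude that $\eta(AC)\le A\epsilon$. □

### B. The Spectrum of Exponents

Say that $G$ has *order* $m<\infty$ if all of the following hold:

- $\det G$ has no zero with $\operatorname{Re}z>0$;
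- $|G(z)^{-1}|\asymp|z|^{m_\infty}$ as $|z|\to\infty$ in $\mathbb H$, for some real $m_\infty$;
- $m$ is the maximum of $m_\infty$ and the orders of the poles of $G^{-1}$ on the imaginary axis.

Here $m\ge1$, since $|G(z)|=O(1/|z|)$. Say that the order is infinite if $\det G$ has a zero with $\operatorname{Re}z>0$, or if $g$ vanishes near 0. For phase-type durations, $G$ is rational, so its order is an integer or infinite.

**Theorem 4.** *Suppose the instance is non-singular and $G$ has order $m$. Put $\vartheta=(m-1)/(2m-1)$, with $\vartheta=1/2$ for infinite order. Then*
$$cC^\vartheta/\log C-1\le\Delta(C)\le AC^\vartheta(\log C)^{1-\vartheta}.$$

*Proof.* By Theorems 1 and 3, it suffices to show $\eta(n)^2\asymp n^{-1/(2m-1)}$ for finite order and $\eta(n)\ge c$ for infinite order.

The Laplace transform of $F\in L^2[0,\infty)$ has modulus at most $\|F\|/\sqrt{2\operatorname{Re}z}$. Transform $\mathsf eI-g*k$ and multiply on the left by a singular vector for the smallest singular value of $G(z)$. This gives
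$$\eta(n)\ge\frac{\sqrt{2\operatorname{Re}z}}{|1+z|}-\sigma_{\min}(G(z))\sqrt n.$$
A zero of $\det G$ with $\operatorname{Re}z>0$ yields $\eta\ge c$. If $g$ vanishes near 0, so does $g*k$, and again $\eta\ge c$.

For finite order, take $z=1/\tau$ if $m=m_\infty$. Otherwise take $z=\mathrm i\omega+\tau$, where $\mathrm i\omega$ is a pole of order $m$. For small $\tau$, we obtain $\eta(n)\ge c\sqrt\tau-A\tau^m\sqrt n$. Choose $\tau$ to be a small multiple of $n^{-1/(2m-1)}$.

For the upper bound, let $\mathrm i\omega_l$ be the finitely many poles on the axis, with orders $m_l$. Set
$$Q(z)=(1+\tau z)^{-m}\prod_l\Big(\frac{z-\mathrm i\omega_l}{z-\mathrm i\omega_l+\tau}\Big)^{m_l},\qquad K(z)=\frac{Q(z)}{1+z}\,G(z)^{-1}.$$
The function $K$ is analytic and $O(1/|z|)$ on $\mathbb H$, and is conjugate-symmetric. It is therefore the transform of a real $k\in L^2[0,\infty)$. On the axis,
$$|K(\mathrm i\omega)|\le A\frac{(1+|\omega|)^{m-1}}{(1+\tau|\omega|)^m}+A\sum_l(\tau+|\omega-\omega_l|)^{-m_l},$$
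$$|1-Q(\mathrm i\omega)|\le A\min(1,\tau|\omega|)+A\sum_l\frac\tau{\tau+|\omega-\omega_l|}.$$
Plancherel's theorem gives $\|k\|^2\le A\tau^{1-2m}$ and $\|\mathsf eI-g*k\|^2\le A\tau$. Choose $\tau$ to be a large multiple of $n^{-1/(2m-1)}$. □

**Examples.** Take one resource and one group, with configurations $0,b,a$ and $0<\Lambda s_b\ell_b<1<\Lambda s_a\ell_a$. Assumption 1 holds if the three mean rewards are strictly increasing and strictly concave in $s\ell$. For exponential durations,
$$G(z)=\frac{s_a}{z+1/\ell_a}-\frac{s_b}{z+1/\ell_b}.$$

| Core counts | Processing times | Order | Exponent |
|---|---|---|---|
| $s_a>s_b$ | exponential | $1$ | $0$ |
| $s_a=s_b$ | exponential | $2$ | $1/3$ |
| $s_a<s_b$ | exponential | $\infty$ | $1/2$ |
| $s_a=s_b$ | unit-rate Gamma, shapes $m$ and $m-1$ | $m$ | $\frac{m-1}{2m-1}$ |
| $s_a=s_b$ | non-singular, bounded away from 0 | $\infty$ | $1/2$ |

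In the Gamma row, $G(z)=s_a(1+z)^{-m}$ for any real $m>1$. Hence every exponent in $[0,1/2]$ occurs.

## VI. The Exact Loss under Rate Adaptation

We now consider a marginal decision that changes the processing time at a fixed core count.

**Assumption 2.** We have $d=1$ and $\rho_i=0$ for all $i$, and all durations have densities. The split group has $S_1=\{a,b\}$, where $b_1=b$, $s_{1a}=s_{1b}$ and $G(0)>0$. For some $m>1$ and $\kappa>0$,
$$g(t)\sim\kappa t^{m-1}\ \ (t\downarrow0),\qquad |G(z)|\ge\frac c{(1+|z|)^m},\quad |G'(z)|\le\frac A{(1+|z|)^{m+1}}\ \ (z\in\mathbb H).$$

The conditions on $g$ hold in the equal-core exponential and Gamma examples. They also hold for equal-core phase-type pairs whenever $G$ has no zero in $\mathbb H$. Integrating $G'$ shows that $|G(z)|\le A(1+|z|)^{-m}$.

Let $s_i$ be the core count used on $S_i$, and define
$$\bar\lambda=\lambda_1x_{1a},\qquad \sigma^2=2\sum_i\lambda_is_i^2,\qquad \varsigma=\sigma\sqrt{\frac2{2m-1}},$$
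$$\Phi=\max_{y>0}\Big(\varsigma\sqrt y-\frac{\bar\lambda\kappa y^m}m\Big)=\Big(1-\frac1{2m}\Big)\,\varsigma\Big(\frac\varsigma{2\bar\lambda\kappa}\Big)^{1/(2m-1)}.$$

**Theorem 5.** *Under Assumptions 1 and 2,*
$$\Delta(C)=(1+o(1))\;p\,\Phi\;C^{\frac{m-1}{2m-1}}(\log C)^{\frac m{2m-1}}.$$

Throughout the proof, put
$$\tau=(\log C/C)^{1/(2m-1)},\qquad B=C\tau^m=\sqrt{C\tau\log C}.$$
The claim is $\Delta\sim p\Phi B$. Note that $\log C\ll B\ll C\tau$.

**Intuition.** About once per unit time, a burst of length $y\tau$ raises the occupancy by $\varsigma\sqrt yB$. Switching all marginal requests to $b$ recovers $\bar\lambda\kappa y^mB/m$ cores in that time. The largest difference must be kept idle, at price $p$.

### A. Achievability

We add a reserve and a brake to Ballast. Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. Constants $A,c$ do not depend on $\varepsilon$. The symbols $O$ and $o$ refer to $C\to\infty$ with $\varepsilon$ fixed.

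**The reserve.** Move an $o(1)$ fraction of the nominal labels from $a$ to $b$, so that $\bar X$ increases to $C-\Phi B$.

**The linear layer.** Put $H=\tau/\varepsilon^2$. Fix a smooth nonincreasing function $\zeta$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. We prescribe the residual $r(t)=\mathsf e(t)\zeta(t/H)$. The solution of $g*k=\mathsf e-r$ has transform
$$K(z)=\frac{-\int\zeta'(t)e^{-H(1+z)t}\,dt}{(1+z)G(z)},\qquad |K(z)|\le\frac{A(1+|z|)^{m-1}}{(1+H|z|)^{m+2}}.$$
Hence $k$ is causal and continuously differentiable, with $k(0)=0$, $\|k\|^2\le AH^{1-2m}$ and $\|k\|_\infty\le AH^{-m}$.

Let $v^\circ=-I_k$, and let $v^1$ be its truncation to $[-\varepsilon C,\varepsilon C]$. By Lemma 2, truncation occurs with probability at most $2C^{-c\varepsilon^{4-4m}}\le C^{-10}$. Thus the supremum of $|g*(v^1-v^\circ)|$ over a unit interval has expectation $o(1)$. The process $Z=I_r=Y+g*v^\circ$ is observable.

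**The brake.** Put $t_j=j\varepsilon^2\tau$, and raise an *alarm* at $t_j$ if $Z(t_j)>\varepsilon B$. Divide time into blocks of length $M\tau$, where the integer $M=M(\varepsilon)\ge\varepsilon^{-2}$ is chosen below. Accept the first $M$ alarms in each block. Let $\beta(t)=1$ on $(t_j,t_{j+1}]$ after an accepted alarm, and let $\beta(t)=0$ otherwise. The brake is on for at most an $\varepsilon^2$ fraction of each block.

To recover from braking, put $\alpha=1/(M\tau)$ and let $\psi$ have transform
$$\Psi(z)=1-G(z+\alpha)/G(z).$$
Then $g-g*\psi=g_\alpha$, where $g_\alpha(t)=e^{-\alpha t}g(t)$. Assumption 2 gives $|\Psi|\le A\min(1,\alpha/|z|)$ and $|\Psi'|\le A/(\alpha+|z|)$ on $\mathbb H$. By Plancherel's theorem, $\int(1+\alpha^2t^2)\psi^2\le A\alpha$. Therefore
$$|(\psi*\beta)(t)|\le\Big(A\alpha\int_0^\infty\frac{\beta(t-u)}{1+\alpha^2u^2}\,du\Big)^{1/2}\le A\varepsilon.$$
Use the control
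$$v=v^1-\lambda'C(\beta-\psi*\beta),\qquad \lambda'=\bar\lambda-A\varepsilon,$$
with the last constant large enough to make all label probabilities valid. By (3),
$$\tilde X-\bar X=Z-\lambda'C\,g_\alpha*\beta+g*(v^1-v^\circ).\tag{7}$$

An alarm has probability at most $2C^{-c\varepsilon^4}$ by Lemma 2, and $C\int|g_\alpha|\le AM^mB$. So the mean of (7) is $o(B)$, uniformly in time. By Lemma 1, the virtual gap per unit time is $p\Phi B+o(B)$. By Lemma 3, it remains to prove $\mathbb EE_n\le A\varepsilon B$.

**A sharp increment bound.** For $\varepsilon^2\le y\le1/\varepsilon$, let $\varphi=r-r(\cdot-y\tau)$. Then $Z(t)-Z(t-y\tau)=I_\varphi(t)$. The function $\varphi$ is bounded by 1 and supported on $[0,3H]$. Also,
$$\|\varphi\|^2\le y\tau+A(y\tau)^2/H\le(1+A\varepsilon)y\tau.$$
For a chunk of duration $L$,
$$(\varphi*\nu)(u)=s_i\Big(\varphi(u)-\varphi(u-L)+\int_0^L\varphi(u-u')\,du'\Big).$$
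Its square equals $s_i^2(\varphi(u)^2+\varphi(u-L)^2)$, up to an error of expected $L^1$ norm $O(\tau\Pr(L\le3H)+\tau^2)=o(\tau)$.

Consider the predictable variance $\int\sum\pi_{ia}\,\mathbb EJ^2$ in (4). Since core counts are constant on each $S_i$, the terms $\varphi(u)^2$ contribute at most $C\sigma^2\|\varphi\|^2/2$.

For the terms $\varphi(u-L)^2$, use $\pi_{ia}\le C(\lambda_ix_{ia}+A\varepsilon+A\beta)$. For every fixed brake path and every $u$, we have $\mathbb E_L\beta(u-L)\le2\varepsilon^2+o(1)$. Indeed, averaging the density of $L$ over shifts in $[0,M\tau]$ changes it by $o(1)$ in $L^1$, and $\beta$ averages at most $2\varepsilon^2$ on any interval of that length.

The predictable variance is therefore at most $(1+A\varepsilon)C\sigma^2y\tau$ on every path. Apply (4) with $\theta=O(B/(C\tau))=o(1)$, so that higher-order terms are negligible. For a large enough constant $A_1$,
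$$\Pr\big(Z(t)-Z(t-y\tau)>(1+A_1\varepsilon)\varsigma\sqrt y\,B\big)\le C^{-(1+\varepsilon)/(2m-1)}=o(\tau).\tag{8}$$

**Bounding the overflow.** With probability $1-o(1)$, uniformly in $n$, the following hold throughout $[n-1,n+1]$.

1. No increment between points $t_j$ with $\varepsilon^2\le y\le1/\varepsilon$ exceeds the threshold in (8).
2. We have $Z(t_j)\le AB/\varepsilon$, and $|Z(t)-Z(t_j)|\le A\varepsilon B$ at fine-grid times $t\in(t_j,t_{j+1}]$.
3. Every alarm is accepted.

The first statement is a union bound over $O(1/\tau)$ pairs. The second follows from Lemma 2, since $\|r\|^2\le2H$ and $\|r-r(\cdot-u)\|^2\le2u$.

For the third, a block with more than $M$ alarms contains $M'=\lfloor M\varepsilon^4/3\rfloor$ alarms that are mutually at least $2H$ apart. The sum of $Z$ at any such $M'$ fixed times is some $I_\varphi$ with $\|\varphi\|_\infty\le1$ and $\|\varphi\|^2\le2M'H$. It exceeds $M'\varepsilon B$ with probability at most $2C^{-cM'\varepsilon^4}$. Choose $M$ to make this at most $C^{-2}$. There are only $O(1/\tau)$ choices of block and times.

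Assume these three statements, and take a fine-grid time $t\in(t_j,t_{j+1}]$ in $[n,n+1]$. Since $g\ge0$ near 0, the negative part of $g_\alpha$ contributes $o(1)$ to (7). If there is no alarm at $t_j$, the first two terms of (7) total at most $A\varepsilon B$.

Otherwise, let $t_j-y\tau$ be the latest point without an alarm. If $y\le1/\varepsilon$, the brake has been on for at least $(y-\varepsilon^2)\tau$. As $e^{-\alpha u}\ge1-\varepsilon$ for $u\le\tau/\varepsilon$, the two terms total at most
$$\Big(A\varepsilon+(1+A\varepsilon)\varsigma\sqrt y-(1-A\varepsilon)\frac{\bar\lambda\kappa(y-\varepsilon^2)^m}m\Big)B\le(\Phi+A\varepsilon)B.$$
If $y>1/\varepsilon$, the brake removes at least $c\varepsilon^{-m}B$. This exceeds $Z(t)\le AB/\varepsilon$, because $m>1$.

Finally, Lemma 2 shows that the maximum of $|Z|$ over the fine grid has $L^2$ norm $O(B)$. The exceptional event thus contributes $o(B)$ in expectation. Since $\bar X\le C-\Phi B$, we obtain $\mathbb EE_n\le A\varepsilon B$. Letting $\varepsilon\downarrow0$ proves $\limsup\Delta/B\le p\Phi$.

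### B. The Converse

For each $C$, fix a scheduler with long-run gap $\delta\le2p\Phi B$. Other schedulers already satisfy the claim. Let $y$ attain $\Phi$, and put $u=y\tau$. Take $T\ge C^2$ sufficiently large, and draw $t$ uniformly from $[0,T]$, independently of the system. All expectations below include $t$. By (1),
$$\mathbb E[C-X(t)],\ \ \mathbb E[C-X(t+u)]\le\delta/p+O(1),\qquad \mathbb EN^{\rm off}((t,t+u])=O(B\tau).\tag{9}$$

**The strongest free response.** Couple the potential durations of each chunk through one uniform quantile. Let $X^-$ be the occupancy at $t+u$ if decisions up to $t$ are kept and every later chunk receives $b_i$, ignoring capacity. Since $g\ge0$ on $[0,u]$,
$$X(t+u)\ge X^--s_{\max}N^{\rm off}((t,t+u]).$$
Therefore
$$\mathbb E(X^--C)^+=O(B\tau).\tag{10}$$

The resource-time count in Lemma 1, together with $\sum_i\lambda_is_i\ell_{ib_i}+\bar\lambda G(0)=1$, shows that the free configuration $a$ is used at time-average rate at most $\bar\lambda C+O(B)$. A use at time $t'\in(t,t+u]$ adds $g(t+u-t')$ to the expected occupancy relative to $X^-$. Averaging over $t$ and using (9) gives
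$$\mathbb E[C-X^-]\le\frac\delta p+\frac{\bar\lambda\kappa y^m}mB+o(B).\tag{11}$$

**The noise cannot be suppressed.** Let $\mathcal F$ contain $t$ and the history observed up to $t$. Given $\mathcal F$, the variable $X^-$ is a weighted sum of independent Poisson and Bernoulli variables. We claim that
$$\operatorname{Var}(X^-\mid\mathcal F)/(\sigma^2Cu)\to1\quad\text{in probability}.\tag{12}$$

New requests contribute $(1+o(1))\sigma^2Cu/2$. A chunk $j$ running at $t$ on $s$ cores contributes $s^2P_j(1-P_j)$, where $P_j$ is its conditional probability of finishing by $t+u$. For a duration with distribution function $F$, write $P(x)=(F(x+u)-F(x))/(1-F(x))$. Then
$$\mathbb E\sum_jP_j^2\le\sum_{i,a}C\lambda_i\,\mathbb E\int_{(L_{ia}-u)^+}^{L_{ia}}P(x)\,dx=o(Cu),$$
by continuity of the distribution functions and dominated convergence.

Let $D_i$ count the group-$i$ chunks that run at $t$ in a support configuration and finish by $t+u$. It differs from its conditional mean by $O(\sqrt{Cu})$ in $L^2$. Off-support chunks contribute only $O(Bu)$ expected completions to the window, whether we use their actual durations or their durations under $b_i$. Chunks that both start and finish in the window contribute $o(Cu)$.

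For $i\ne1$ with $s_i>0$, comparison with an infinite-server queue now gives $D_i/(Cu)\to\lambda_i$ in probability. For group 1, use the flow balance
$$X(t+u)-X(t)=\sum_is_i(C\lambda_iu-D_i)+o(Cu)\quad\text{in probability}.$$
The left side has $L^1$ norm $O(B)=o(Cu)$ by (9). Hence $D_1/(Cu)\to\lambda_1$ as well. Running chunks thus supply the other half of the variance, which proves (12).

**The necessary reserve.** We use Kolmogorov's converse exponential inequality [14, Lemma 8.1]. For every $\varepsilon>0$, there is $K$ such that a sum $S$ of independent centered variables, bounded by $s$ and with total variance $V$, satisfies
$$\Pr(S\ge x)\ge e^{-(1+\varepsilon)x^2/(2V)}\quad\text{whenever }K\sqrt V\le x\le V/(Ks).$$
It extends to our Poisson summands by binomial approximation.

Let $\mathcal E\in\mathcal F$ be the event that the ratio in (12) lies in $[1-\varepsilon,2]$ and
$$C-\mathbb E[X^-\mid\mathcal F]\le(1-2\varepsilon)\varsigma\sqrt y\,B.$$
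On $\mathcal E$, apply the inequality conditionally with $x=(1-\varepsilon)\varsigma\sqrt yB$. Its hypotheses hold because $\sqrt{C\tau}\ll B\ll C\tau$. We obtain
$$\mathbb E(X^--C)^+\ge\Pr(\mathcal E)\;C^{-(1-\varepsilon^2)/(2m-1)}\;\varepsilon\varsigma\sqrt y\,B.$$
Comparison with (10) forces $\Pr(\mathcal E)\to0$.

By Jensen's inequality and (10), the negative part of $C-\mathbb E[X^-\mid\mathcal F]$ has expectation $o(B)$. Together with (12), this gives
$$\mathbb E[C-X^-]\ge(1-2\varepsilon-o(1))\,\varsigma\sqrt y\,B.$$
Combine this with (11) and let $\varepsilon\downarrow0$. We get $\delta\ge(1-o(1))p\Phi B$, which completes the proof of Theorem 5. □

## VII. Conclusion and Future Work

In the Poisson model studied here, mean processing times determine the fluid optimum, while their distributions determine how closely an online scheduler can approach it. For nondegenerate, non-singular instances, the approximation problem (2) captures this dependence up to logarithms. Ballast attains the resulting exponents despite switching penalties, and its learning version does so without knowing the distributions. Under Assumption 2, a reserve and a brake attain the optimal leading constant.

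Our lower bounds are relative to the fluid LP, and we have not determined the loss of a clairvoyant scheduler. Exact constants for multi-chunk sessions and multiple resources remain open, as do models that allow waiting. The additive learning cost $C^{12}$ has not been optimized.
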